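# Asymptotic error of the Gram low-rank approximation for a class of random tall matrices (and why its peak is a phase transition)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram low-rank approximation compresses a tall matrix $A\in\mathbb R^{m\times n}$ by projecting its rows on the leading $k$ computed eigenvectors of $A^TA$. Its known error bounds describe the worst case, up to unspecified constants. We ask what the error actually is. We fix the singular values $\sigma_i$ and the right singular vectors, draw the left singular vectors uniformly at random, and form $A^TA$ by recursive summation with round to nearest and unit roundoff $u$. No statistical model of the rounding errors is used. We let $n\to\infty$ with $m\ge n^2$ and $m^2u$ sufficiently small. We assume that $A$ has low numerical rank, that its columns play comparable roles and no four of them are too close to dependent, and that the errors of the later steps are negligible. For $k=o(n)$ we prove that the squared Frobenius error is, in probability,
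$$(1+o(1))\Big(\sum_{i>k}\sigma_i^2+\sum_{i\le k}\min(\sigma_i,\eta/\sigma_i)^2\Big),$$
where $\eta$ is explicit and of order $u\sqrt{m/n}\,\|A^TA\|_F$. The reason is that the matrix of rounding errors obeys the semicircle law, and the corner of the minimum is the Baik–Ben Arous–Péché transition. Under the same assumptions we also obtain the error for ranks proportional to $n$, a computable estimate of the rounding term, and the tolerance below which the computed rank becomes proportional to $n$.

**Key words.** low-rank approximation, Gram matrix, rounding error analysis, round to nearest, semicircle law, phase transition

**AMS subject classifications.** 65F55, 65G50, 65F15, 60B20

## 1. Introduction

Let $A=U\Sigma V^T\in\mathbb R^{m\times n}$, $m\ge n$, be a thin singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_n$ and right singular vectors $v_1,\dots,v_n$. The $v_i$ are eigenvectors of $G=A^TA$, so a low-rank approximation (LRA) of $A$ can be obtained from an eigenvalue problem of size $n$. This is the Gram LRA, recalled in Algorithm 1.1. It is used to recompress tensors [1], where matrices with $m=n^2$ arise naturally.

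> **Algorithm 1.1** Gram low-rank approximation.
>
> **Input:** $A\in\mathbb R^{m\times n}$, and a rank $k$ or a tolerance $\varepsilon$.
>
> 1. Form $G=A^TA$.
> 2. Diagonalize it as $W\Lambda W^T$, with $\lambda_1\ge\dots\ge\lambda_n$.
> 3. If $\varepsilon$ is given, take the least $k$ with $\sum_{i>k}\lambda_i^2\le\varepsilon^4\|A\|_F^4$.
> 4. Return $(A\bar W)\bar W^T$, where $\bar W=[w_1\dots w_k]$ holds the first $k$ columns of $W$.

Mary [13, Thm. 3.1] analyzed this algorithm in precision $u$. After grouping the retained singular values into clusters $\Sigma_1,\dots,\Sigma_q$, he proved
$$\|A-A\bar W\bar W^T\|_F\le c_{m,n,k}\Big(\varepsilon\|A\|_F+\sum_{i=1}^q\min\Big(\frac{u\|A\|_F^2}{\|\Sigma_i\|_F},\|\Sigma_i\|_F\Big)\Big).\tag{1.1}$$
His experiments use matrices with random singular vectors, and they show more than (1.1) asserts. As a cluster decreases, the measured error rises, peaks, and falls again, following the bound all the way [13, Fig. 6.1]. An upper bound for arbitrary perturbations does not explain why one particular perturbation should behave like this. We therefore ask whether the minimum in (1.1) is the true law of the error for such matrices, and where exactly its peak lies.

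We answer both questions when $U$ is random, $G$ is formed by recursive summation with round to nearest, and $n\to\infty$ under assumptions (A1)–(A4) of Subsection 2.1. These require $m\ge n^2$, enough precision, a low numerical rank, homogeneous columns, and negligible errors after step 1. For $k=o(n)$ we prove that
$$\|A-A\bar W\bar W^T\|_F^2=(1+o(1))\Big(\sum_{i>k}\sigma_i^2+\sum_{i\le k}\min\Big(\sigma_i,\frac{\eta}{\sigma_i}\Big)^2\Big)\tag{1.2}$$
in probability, with an explicit $\eta$. The inequality thus becomes an asymptotic equality, with no clusters and no unknown constant. No gap between singular values is needed, and $A$ may be rank deficient. If $V$ is also random and sufficiently many singular values are comparable to $\sigma_1$, then $\eta\approx0.245\,u\sqrt{m/n}\,\|G\|_F$.

The idea behind (1.2) comes from random matrix theory. Add to $\sigma^2vv^T$ a Wigner matrix with spectrum $[-2\eta,2\eta]$. The leading eigenpair then undergoes the transition named after Baik, Ben Arous, and Péché (BBP) [2]. The squared sine of the angle between $v$ and the leading eigenvector tends to $\min(1,\eta^2/\sigma^4)$, as shown by Benaych-Georges and Nadakuditi [5]. Multiplied by $\sigma^2$, this is a term of (1.2). The transition is known for Wigner matrices through the isotropic semicircle law [12]. Bandeira, Cipolloni, Schröder, and van Handel [3] have extended it to growing ranks and to general isotropic noise that is Gaussian or a sum of independent matrices.

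Two difficulties separate these results from (1.2). First, rounding errors are deterministic functions of the data. About $mn^2$ of them are produced from $mn$ numbers, and each depends on earlier ones. Probabilistic error bounds [11] and second-moment formulas for matrix products [9, 14] avoid this difficulty by postulating a statistical model of the errors. It is classical that smooth random data make individual rounding errors nearly uniform [17, 19], but we need the spectrum of their sum in growing dimension, including its edge. Second, the $\sigma_i$ span many orders of magnitude. An angle known up to $o(1)$ says nothing about the term $\eta^2/\sigma_i^2$ when $\sigma_i^2\gg\eta$, so we need relative estimates at all scales at once.

Later work on Gram-based algorithms gains accuracy by forming $G$ in higher precision [6], and again provides upper bounds. We know of no earlier asymptotic formula for the error of Algorithm 1.1.

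Section 2 states the assumptions and the tools. Section 3 contains the analysis, which is summarized in Theorem 3.5. Section 4 checks the assumptions and evaluates $\eta$ for random $V$. Section 5 draws consequences for error estimation and rank selection, and Section 6 concludes.

From here on, $\|\cdot\|$ is the Frobenius or Euclidean norm and $\|\cdot\|_2$ is the spectral norm. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $x_+=\max(x,0)$.

## 2. Technical preliminaries and the limits of normwise bounds

### 2.1. Assumptions

We consider a sequence of problems indexed by $n\to\infty$, in which $m$, $u$, $\Sigma$, and $V$ depend on $n$. The matrix $G=(g_{ij})=V\Sigma^2V^T$ is deterministic. The factor $U$ is uniformly distributed among $m\times n$ matrices with orthonormal columns. For random quantities, $o(1)$ means convergence to zero in probability.

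The arithmetic is binary, without underflow or overflow, and $\mathrm{fl}$ rounds to nearest with any fixed rule for ties that commutes with scaling by two. The spacing of the floating-point numbers at $x$ is
$$\mathrm{ulp}(x)=2^{1+\lfloor\log_2|x|\rfloor}u,\qquad \mathrm{ulp}(0)=0,$$
so that $u|x|\le\mathrm{ulp}(x)\le2u|x|$. Let $a_t^T$ be row $t$ of $A$, stored as $\hat a_t=\mathrm{fl}(a_t)$. The computed Gram matrix is $S_m$, where
$$S_0=0,\qquad S_t=\mathrm{fl}(S_{t-1}+P_t).\tag{2.1}$$
Here $P_t=\hat a_t\hat a_t^T$ with a fused multiply–add, and $P_t=\mathrm{fl}(\hat a_t\hat a_t^T)$ without. In both cases $|P_{tij}-a_{ti}a_{tj}|\le4u|a_{ti}a_{tj}|$.

We define the *noise level* $\eta$ by
$$\Psi(x)=\frac1{12}\sum_{t=1}^m\mathrm{ulp}\Big(\frac{tx}m\Big)^2,\qquad\eta_i^2=\sum_{j=1}^n\Psi(g_{ij}),\qquad\eta^2=\frac1n\sum_{i=1}^n\eta_i^2.\tag{2.2}$$
Let $\bar g=\|G\|/n$ be the root mean square entry of $G$. Since $\Psi(x)\asymp mu^2x^2$,
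$$\eta\asymp u\bar g\sqrt{mn}=u\sqrt{m/n}\,\|G\|.\tag{2.3}$$
Let $\kappa_4$ be the largest spectral condition number of a submatrix formed by four columns of $A$. It depends only on $G$. Our assumptions are as follows.

- **(A1) Shape and precision.** $m\ge n^2$ and $\kappa_4m^2u\log^3(1/u)\le1$.
- **(A2) Low numerical rank.** $\sigma_{K+1}^2=o(\eta)$ for some positive integer $K=o(n/\log^2n)$.
- **(A3) Homogeneous columns.**
$$\max_ig_{ii}=O(\min_ig_{ii}),\qquad\max_{i\ne j}|g_{ij}|=O(\bar g\sqrt{\log n}),\qquad\max_i|\eta_i/\eta-1|=o(1).$$
- **(A4) Accurate later steps.** $W$ is orthogonal, $W\Lambda W^T=S_m+o(\eta)$, and step 4 is exact.

We set $\Delta G=W\Lambda W^T-G$. The orthogonality of $W$ and the exactness of step 4 are also assumed in (1.1). By (2.3), an eigensolver with backward error $p(n)u\|G\|$ is accurate enough for (A4) as soon as $np(n)^2=o(m)$.

The effective rank $r=(\operatorname{tr}G)^2/\|G\|^2$ satisfies
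$$1\le r=O(K),\tag{2.4}$$
because $\operatorname{tr}G\le\sqrt K\|G\|+o(n\eta)$ and $n\eta=O(mu\|G\|)$.

### 2.2. Rounding and random matrix theory

Let $e(x)=\mathrm{fl}(x)-x$. We use the classical averaging property of rounding [19] in the following form. A nonnegative function is called unimodal if its superlevel sets are intervals.

**Lemma 2.1.** *Let $0\le f\le b$ be unimodal and supported in an interval on which $\mathrm{ulp}\le h$. Then*
$$\Big|\int ef\Big|\le bh^2,\qquad\Big|\int\Big(e^2-\frac{\mathrm{ulp}^2}{12}\Big)f\Big|\le bh^3.$$

*Proof.* Both $e$ and $e^2-\mathrm{ulp}^2/12$ integrate to zero between consecutive floating-point numbers. Over a subinterval only the two end gaps contribute, so the integrals are at most $h^2$ and $h^3$ in absolute value. Now write $f=\int_0^b\mathbf 1_{\{f>y\}}\,dy$. ∎

Besides the scalar inequalities of Bernstein and Azuma, we need three known results. The symbol $\mathbb E_{t-1}$ denotes expectation conditional on the first $t-1$ steps.

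**Theorem 2.2.**

(a) (Stahl [15]; see also [8].) *For symmetric $H$ and $X$, there is a positive measure $\pi$ on $[-\|X\|_2,\|X\|_2]$ such that $\operatorname{tr}e^{H+sX}=\int e^{sx}d\pi(x)$ for all real $s$.*

(b) (Bandeira and van Handel [4, Thm. 1.1].) *Let $\Gamma$ be $n\times n$ and symmetric, with independent $N(0,b_{ij}^2)$ entries for $i\ge j$. Let $b^2=\max_i\sum_jb_{ij}^2$ and $b_*=\max|b_{ij}|$. For $0<\alpha\le1/2$,*
$$\mathbb E\|\Gamma\|_2\le(1+\alpha)\Big(2b+6b_*\sqrt{\log n/\log(1+\alpha)}\Big).$$

(c) (Tropp [16].) *Let $L_t$ be complex $p\times p$ martingale differences with $\|L_t\|_2\le R$. If $\sum_t\mathbb E_{t-1}L_tL_t^*$ and $\sum_t\mathbb E_{t-1}L_t^*L_t$ always have spectral norm at most $v$, then for $\alpha>0$*
$$\mathbb P\Big(\max_t\Big\|\sum_{s\le t}L_s\Big\|_2\ge\alpha\Big)\le2p\exp\Big(-\frac{\alpha^2/2}{v+R\alpha/3}\Big).$$

Let $\mu$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. For $z\notin[-2,2]$, let $\omega(z)$ be the root of $\omega+1/\omega=z$ with $|\omega|>1$. Then $\int d\mu(x)/(z-x)=1/\omega(z)$. More generally, for $\theta\ge0$, the function $1/(\omega(z)-\theta)$ is the Stieltjes transform of the probability measure
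$$d\mu_\theta(x)=\frac{d\mu(x)}{1-\theta x+\theta^2}+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}.\tag{2.5}$$
This follows by taking boundary values on $[-2,2]$ and the residue at the pole, which is present only for $\theta>1$.

### 2.3. What a norm cannot tell

Take $G=\operatorname{diag}(\sigma^2,0)$ and $k=1$. The perturbation $\Delta G=2\eta I$ causes no error. The perturbation $\Delta G=\operatorname{diag}(-2\eta,2\eta)$ has the same norm, and it causes the error $\sigma$ whenever $\sigma^2<4\eta$. We will find that $\|\Delta G\|_2$ is indeed close to $2\eta$, yet singular values are lost at $\sigma^2=\eta$. Even the exact norm of $\Delta G$ therefore does not locate the peak. We need the distribution of its eigenvalues and the position of its eigenvectors relative to $V$.

## 3. An asymptotically exact error analysis

We first show that $\Delta G$ is close to a martingale whose increments have almost uncorrelated entries. We then determine the spectrum of this martingale and deduce the error. Assumptions (A1)–(A4) hold throughout, and $n$ is large.

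### 3.1. The errors of one step

Scaling $A$ by a power of two scales all computed quantities exactly, so we may assume $g_{ii}\asymp m$. By (2.3) and (2.4),
$$\bar g\asymp m/\sqrt r,\qquad um^{3/2}\sqrt{n/K}=O(\eta).\tag{3.1}$$
Define
$$\ell=\log m,\qquad\zeta=\ell^3\sqrt m,\qquad\delta=\frac1{m\ell^2},\qquad h=\mathrm{ulp}\Big(\max_{i\ne j}|g_{ij}|+\zeta\Big).$$
Since $r\le n\le\sqrt m$, assumptions (A1) and (A3) give
$$\zeta\sqrt{\log n}=o(\bar g),\quad u\zeta\le h=O(um),\quad\frac{h^2}{\eta^2}=O\Big(\frac{\log n}{mn}\Big),\quad\kappa_4h\log\frac1u=O(\delta).\tag{3.2}$$

At step $t$ there remain $N=m-t+1$ rows. Put $C=G/m$ and $C_t=(G-\sum_{s<t}a_sa_s^T)/N$. We call step $t$ *regular* if $N\ge\ell^5$ and
$$|x^T(C_t-C)x|\le\ell^2N^{-1/2}\,x^TCx\quad\text{for all $x$ with at most four nonzero entries.}\tag{3.3}$$
Regularity is determined by $a_1,\dots,a_{t-1}$.

Let $\Omega$ be the event that (3.3) holds for every $t$ and that all $|a_{ti}|\le\ell$. Then $\mathbb P(\Omega)\to1$. Indeed, for fixed $x$ the vector $Ax$ is uniform on a sphere, so $x^TC_tx/x^TCx$ has the form $(\chi_N^2/N)/(\chi_m^2/m)$. By Bernstein's inequality, it deviates from $1$ by more than a given multiple of $\ell^2N^{-1/2}$ with probability $O(e^{-c\ell^2})$, for some $c>0$. By polarization, ten vectors $x$ for each set of four columns suffice. The event $|a_{ti}|>\ell$ also has probability $O(e^{-c\ell^2})$, and a union bound applies.

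If (3.3) holds at step $t$, then $\sum_{s<t}a_{si}a_{sj}=tg_{ij}/m+O(\ell^2\sqrt m)$. The standard inner product bound [10, sect. 3.1] shows that $S_{t-1,ij}$ differs from this sum by $O(m^2u)=O(1)$. Hence, for $|x|\le2\ell^2$,
$$h^-_{tij}\le\mathrm{ulp}(S_{t-1,ij}+x)\le h^+_{tij},\qquad h^\pm_{tij}:=\mathrm{ulp}\big((t|g_{ij}|/m\pm\zeta)_+\big).\tag{3.4}$$

We next describe the law of $a_t$ given the earlier rows. Multiplying the last $N$ rows by an independent uniformly distributed orthogonal matrix preserves the law of $A$. So any four entries of $a_t$ are conditionally distributed as $Ly$. Here $L$ is the lower triangular Cholesky factor of the corresponding submatrix of $C_t$, and $y$ consists of four coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$.

Given $y_1,y_2,y_3$, the density of $y_4$ is proportional to $(1-y_4^2/\rho^2)_+^{(N-6)/2}$, where $\rho^2=N-y_1^2-y_2^2-y_3^2$. It is $O(1)$ when $\rho^2\ge N/2$. At a regular step we have $L_{11}\asymp1$ and $1/L_{44}=O(\kappa_4)$. We conclude that, at a regular step and given the earlier rows:

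- **(P1)** Each $a_{ti}$ has a symmetric unimodal density bounded by $O(1)$, has second moment $O(1)$, and exceeds $\ell$ in absolute value with probability $O(\delta)$.
- **(P2)** Given also any three other entries of $a_t$, the density of $a_{ti}$ is unimodal. It is bounded by $O(\kappa_4)$, except for a set of values of these entries of probability $O(\delta)$.

The error committed at step $t$ is $\Delta_t=S_t-S_{t-1}-a_ta_t^T$, and $S_m-G=\sum_t\Delta_t$. For given $t,i,j$, write $s=S_{t-1,ij}$ and $\xi=a_{ti}a_{tj}$. Let $\chi$ be the indicator that step $t$ is regular and $|a_{ti}|,|a_{tj}|\le\ell$. Then $\chi\Delta_{tij}=Y_{tij}+Z_{tij}$, where
$$Y_{tij}=\chi\,e(s+\xi),\qquad Z_{tij}=\chi\big(\mathrm{fl}(s+P_{tij})-\mathrm{fl}(s+\xi)\big).$$
For $i\ne j$ we have $|Y_{tij}|\le h/2$ and $|Z_{tij}|\le2h$.

**Lemma 3.1.** *At a regular step, for $i\ne j$, $p\ne q$, and $\{i,j\}\ne\{p,q\}$,*
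$$\mathbb E_{t-1}Y_{tij}=O(h\delta),\qquad\mathbb E_{t-1}Y_{tij}Y_{tpq}=O(h^2\delta),\qquad\mathbb E_{t-1}|Z_{tij}|=O(u),$$
$$\tfrac1{12}(h^-_{tij})^2-O(h^2\delta)\le\mathbb E_{t-1}Y_{tij}^2\le\tfrac1{12}(h^+_{tij})^2+O(h^2\delta).$$
*On the diagonal, $Y_{tii}+Z_{tii}=O(um)$ and $\mathbb E_{t-1}(Y_{tii}+Z_{tii})=O(u\sqrt m)$.*

*Proof.* By symmetry we may assume $i\notin\{p,q\}$. Condition on three entries other than $a_{ti}$ that include $a_{tj}$, $a_{tp}$, and $a_{tq}$. This fixes $Y_{tpq}$. By (P2), outside the exceptional set, the density of $s+\xi$ restricted to $\chi=1$ is unimodal and bounded by $O(\kappa_4/|a_{tj}|)$.

Let $\beta=\min(1,\kappa_4h/|a_{tj}|)$, with $\beta=1$ on the exceptional set. By Lemma 2.1, the conditional means of $Y_{tij}$ and of $Y_{tij}^2-\chi\,\mathrm{ulp}(s+\xi)^2/12$ are $O(h\beta)$ and $O(h^2\beta)$. By (P1) and (3.2),
$$\mathbb E_{t-1}\beta=O(\kappa_4h\log(1/u)+\delta)=O(\delta).$$
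Together with (3.4) and (P1), this proves the statements on $Y$.

Both $\xi$ and $P_{tij}$ lie between $(1-4u)\xi$ and $(1+4u)\xi$. Since $\mathrm{fl}$ is nondecreasing,
$$|Z_{tij}|\le8u|\xi|+\chi\operatorname{sign}(\xi)\big(e(s+(1+4u)\xi)-e(s+(1-4u)\xi)\big).\tag{3.5}$$
We apply the previous argument separately on $\xi>0$ and on $\xi<0$. It gives $\mathbb E_{t-1}|Z_{tij}|=O(u+h\delta)=O(u)$.

For $i=j$, the spacing in (3.4) is at most some $h_0\asymp um$, and $\xi=a_{ti}^2$ has a decreasing density $O(x^{-1/2})$. The event $\xi\le h_0$ has probability $O(h_0^{1/2})$. On its complement Lemma 2.1 applies with $b=O(h_0^{-1/2})$. Using (3.5) again, the mean of $Y_{tii}+Z_{tii}$ is $O(u+h_0^{3/2})$, which is $O(u\sqrt m)$ by (A1). ∎

### 3.2. Reduction to a martingale

Let $X_t$ be the symmetric matrix with zero diagonal and off-diagonal entries $(Y_{tij}-\mathbb E_{t-1}Y_{tij})/\eta$. Put
$$M_t=\sum_{s\le t}X_s,\qquad M=M_m,\qquad D_t=\sum_{s\le t}\mathbb E_{s-1}X_s^2.$$

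**Lemma 3.2.** *We have $\Delta G/\eta=M+o(1)$ and $D_m=I+o(1)$. Moreover, the following bounds hold surely and uniformly in the indices.*

- **(M1)** *$\|X_t\|_2\le\varrho$, for a deterministic $\varrho\asymp\sqrt{(\log n)/n}$.*
- **(M2)** *$\mathbb E_{t-1}X_{tij}X_{tpq}=o(1/(mn^3))$ if $\{i,j\}\ne\{p,q\}$.*
- **(M3)** *$\mathbb E_{t-1}X_{tij}^2\le v_{tij}$, for deterministic numbers $v_{tij}=v_{tji}$ such that*
$$v_{tij}=O\Big(\frac{\log n}{mn}\Big),\qquad\sum_jv_{tij}=O\Big(\frac1m\Big),\qquad\sum_{t,j}v_{tij}=1+o(1).$$

*Proof.* We have $X_t=0$ at irregular steps and $\|X_t\|_2\le nh/\eta$ always. Thus (M1) and (M2) follow from Lemma 3.1, (3.2), and $m\ge n^2$.

For (M3), take $v_{tii}=0$ and $v_{tij}=((h^+_{tij})^2/12+c'h^2\delta)/\eta^2$ for $i\ne j$, with a large constant $c'$. The first bound follows from (3.2). The second follows from
$$\sum_j(h^+_{tij})^2\le8u^2\Big(\sum_jg_{ij}^2+n\zeta^2\Big)=O(\eta^2/m).$$
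For the third, we claim that
$$\sum_t\big((h^+_{tij})^2-(h^-_{tij})^2\big)=O\big(mu^2\zeta(|g_{ij}|+\zeta)\big).\tag{3.6}$$
This is immediate if $|g_{ij}|\le\zeta$. Otherwise $h^+_{tij}\le h^-_{t+d,ij}$ with $d=\lceil2m\zeta/|g_{ij}|\rceil$. The sum then telescopes to at most $d(h^+_{mij})^2\le16du^2g_{ij}^2$, which proves (3.6).

Summed over $j\ne i$, the right-hand side of (3.6) is $o(\eta^2)$ by (3.2). Also $\Psi(g_{ii})=O(u^2m^3)=o(\eta^2)$ by (3.1). Comparing with (2.2) and using (A3), we get
$$\frac1{12}\sum_t\sum_{j\ne i}(h^\pm_{tij})^2=(1+o(1))\eta^2$$
for both signs, and (M3) follows. On $\Omega$ at most $\ell^5$ steps are irregular. The lower bound of Lemma 3.1 then shows that the diagonal entries of $D_m$ are $1+o(1)$. The other entries are $o(n^{-2})$ by (M2), so $D_m=I+o(1)$.

It remains to bound $S_m-G-\eta M$. On $\Omega$ it is the sum of three parts.

*Irregular steps.* By (3.4) these contribute $O(\ell^5(nh+um))=O(\ell^6m^{-1/4}\eta)$.

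*The diagonal.* By Lemma 3.1 and Azuma's inequality, with probability tending to one,
$$\max_i\Big|\sum_t(Y_{tii}+Z_{tii})\Big|=O(um^{3/2}\sqrt{\log n}).$$
This is $o(\eta)$ by (3.1) and (A2).

*The off-diagonal remainder.* Its entries are $B_{ij}=\sum_t(Z_{tij}+\mathbb E_{t-1}Y_{tij})$. Each term has conditional mean $O(u)$ and conditional variance $O(hu)$. Hence $\mathbb EB_{ij}^2=O(m^2u^2+mhu)=O(m^2u^2)$, and by (3.1)
$$\mathbb E\|B\|^2=O(n^2m^2u^2)=O(\eta^2nK/m)=o(\eta^2).$$

Assumption (A4) completes the proof. ∎

By (M2) and Gershgorin's theorem, the conditional covariance matrix of the entries of $X_t$ satisfies
$$\operatorname{Cov}_{t-1}\big((X_{tij})_{i<j}\big)\preceq\operatorname{diag}\big(v_{tij}+o(1/(mn))\big).\tag{3.7}$$

### 3.3. The spectrum of the rounding errors

We locate the edge of the spectrum by Lindeberg's replacement method.

**Lemma 3.3.** $\|M\|_2\le2+o(1)$.

*Proof.* Let $q_H(X)$ be the second derivative of $\operatorname{tr}e^{H+sX}$ at $s=0$. It is a quadratic form in $X$. By Theorem 2.2(a), $q_H(X)=\int x^2d\pi\ge0$ and
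$$\tfrac12e^{-\|X\|_2}q_H(X)\le\operatorname{tr}e^{H+X}-\operatorname{tr}e^H-\operatorname{tr}(e^HX)\le\tfrac12e^{\|X\|_2}q_H(X).\tag{3.8}$$
Fix $0<\alpha\le1/2$. Put $\tau=\log^2n$, $v'_{tij}=v_{tij}+\alpha/(mn)$, and
$$\mathcal Q=\frac{\tau^2}2\sum_{i<j}v'_{tij}\,q_H(e_ie_j^T+e_je_i^T),$$
where the $e_i$ are the coordinate vectors. By (3.7) and (3.8), for every fixed $H$,
$$\mathbb E_{t-1}\operatorname{tr}e^{H+\tau X_t}\le\operatorname{tr}e^H+e^{\tau\varrho}\mathcal Q.$$

Let $\Gamma_1,\dots,\Gamma_m$ be symmetric matrices with zero diagonal and $N(0,(1+\alpha)v'_{tij})$ entries, independent of each other and of $A$. Consider the event that all entries of $\Gamma_t$ are within $\log n$ standard deviations of zero. On it, $\tau\|\Gamma_t\|_2=o(1)$. Restricting to it leaves the entries uncorrelated and changes their second moments by a factor $1-o(1)$. Outside it, the middle term of (3.8) is still nonnegative. Hence
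$$\mathbb E\operatorname{tr}e^{H+\tau\Gamma_t}\ge\operatorname{tr}e^H+(1+\alpha-o(1))\mathcal Q.$$

Since $\tau\varrho\to0$, replacing $X_m,X_{m-1},\dots,X_1$ in this order by the corresponding $\Gamma_t$ can only increase the expected trace. With $\Gamma=\sum_t\Gamma_t$, we obtain
$$\mathbb E\operatorname{tr}e^{\tau M}\le n\,\mathbb Ee^{\tau\|\Gamma\|_2}\le n\exp\big(\tau\mathbb E\|\Gamma\|_2+\tau^2b_*^2\big).$$
The last step is Gaussian concentration for a $\sqrt2b_*$-Lipschitz function. By (M3), $b_*^2=O((\log n)/n)$ and $b\le1+\alpha+o(1)$. Theorem 2.2(b) gives $\mathbb E\|\Gamma\|_2\le2(1+\alpha)^2+o(1)$. By Markov's inequality, $\lambda_{\max}(M)\le2(1+\alpha)^2+\alpha$ with probability tending to one. The same argument applies to $-M$. ∎

The next lemma says that every given subspace of small dimension sees the semicircle law. Its proof is a discrete, matrix-valued version of the method of characteristics used for Wigner matrices in [18].

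**Lemma 3.4.** *Let $\mathcal V$ be a deterministic family of at most $2n$ real matrices, each with $n$ rows and at most $K+1$ orthonormal columns. For every continuous function $f$,*
$$\max_{Q\in\mathcal V}\Big\|Q^Tf(M)Q-\Big(\int f\,d\mu\Big)I\Big\|_2=o(1).$$

*Proof.* Add the coordinate vectors to $\mathcal V$. Fix $\omega=\mathrm iy$ with $y\ge2$, and define
$$R_t=(\omega I+D_t/\omega-M_t)^{-1},\qquad\phi_t=\max_i|(R_t)_{ii}-1/\omega|.$$
By (M2) and (M3), $\mathbb E_{t-1}X_t^2=O(1/m)$ and $0\preceq D_t\preceq2I$. The imaginary part of $R_t^{-1}$ is therefore at least $I$, so $\|R_t\|_2\le1$. We show that $Q^TR_tQ$ stays close to its initial value $I/\omega$.

Write $R=R_{t-1}$, $X=X_t$, and $H=X-\mathbb E_{t-1}X^2/\omega$. The resolvent identity gives
$$R_t-R=RHR+J,\qquad J=RHR_tHR,\qquad\|R_t-R\|_2\le\|H\|_2\le2\varrho.$$
For a unit vector $x$ determined by the past, $\mathbb E_{t-1}\|Hx\|^2$ and $\mathbb E_{t-1}\|H^*x\|^2$ are $O(1/m)$.

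*The drift.* By Cauchy–Schwarz, replacing $R_t$ by $R$ in $J$ changes $\mathbb E_{t-1}J$ by $O(\varrho/m)$. With $B=R-I/\omega$, it follows that
$$\mathbb E_{t-1}(R_t-R)=R\,\mathbb E_{t-1}[XBX]\,R+o(1/m).$$
Entry $(i,q)$ of $\mathbb E_{t-1}[XBX]$ is $\sum_{j,p}\mathbb E_{t-1}[X_{ij}X_{pq}]B_{jp}$. We split this sum into three groups.

- The terms with $(p,q)=(j,i)$ form a diagonal matrix of norm $O(\phi_{t-1}/m)$.
- The terms with $(p,q)=(i,j)$ form a matrix of Frobenius norm at most $\max v_{tij}\,\|B\|=o(1/m)$.
- The other terms contribute $o(1/(mn))$ to each entry, by (M2).

Hence
$$\mathbb E_{t-1}(R_t-R)=O(\phi_{t-1}/m)+o(1/m).\tag{3.9}$$

*The fluctuation.* For $Q\in\mathcal V$ let
$$L_t=Q^T(R_t-\mathbb E_{t-1}R_t)Q=Q^T(RXR+J-\mathbb E_{t-1}J)Q.$$
Then $\|L_t\|_2\le4\varrho$. By (3.7), $\mathbb E_{t-1}|x^TXx'|^2=O((\log n)/(mn))$ for vectors $x,x'$ of norm at most one that are determined by the past. Summing over the rows of $Q^TR$ gives, for unit $x$,
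$$\mathbb E_{t-1}\|L_tx\|^2=O\Big(\frac{K\log n}{mn}+\frac{\varrho^2}m\Big)=o\Big(\frac1{m\log n}\Big).$$
The same holds for $L_t^*$, because $L_t$ is complex symmetric. Theorem 2.2(c) with $v=o(1/\log n)$, and a union bound, show that $\sum_{s\le t}L_s=o(1)$ uniformly in $t$ and $Q$.

For the coordinate vectors, this and (3.9) give $\phi_t\le o(1)+O(1/m)\sum_{s<t}\phi_s$. Gronwall's inequality yields $\max_t\phi_t=o(1)$. Using (3.9) once more, $Q^TR_mQ=I/\omega+o(1)$ for all $Q\in\mathcal V$.

Since $D_m=I+o(1)$, this is the claim for $f(x)=1/(z-x)$ with $z=\omega+1/\omega\in\mathrm i[3/2,\infty)$. These functions span a dense subspace of $C[-3,3]$, because a measure annihilating them has an identically zero Stieltjes transform. Lemma 3.3 completes the proof. ∎

By polynomial approximation, both lemmas remain true when $M$ is changed by $o(1)$. In particular they hold for $\Delta G/\eta$.

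### 3.4. From the spectrum to the error

We apply Lemma 3.4 to the coordinate vectors and to the matrices $Q_j=[v_1\dots v_K\ v_j]$, $j>K$. Every subsequence has a further subsequence along which Lemmas 3.2–3.4 hold almost surely, for a countable dense set of functions $f$ and hence for all $f$. We may therefore treat the remaining limits as deterministic.

Divide $G$, $\Delta G$, and $\Lambda$ by $\eta$, and put
$$\theta_i=\sigma_i^2/\eta,\qquad\tilde G=G+\Delta G,\qquad T=\sum_{i=1}^n\min(\theta_i,1/\theta_i).$$
The squared error divided by $\eta$ is
$$\mathcal E_k=\sum_{j>k}w_j^TGw_j.$$
For $Q=Q_j$, assumption (A2) lets us write $\tilde G=Q\Theta Q^T+E$, where $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_K,\theta_j)$ and $E=M+o(1)$ uniformly in $j$. The empirical eigenvalue distribution of $E$ tends to $\mu$ by Lemma 3.4. Since $K=o(n)$, so does that of $\tilde G$, by interlacing. As $\tilde G\succeq E$, it follows that $\lambda_n=-2+o(1)$.

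As in [5, 12], we work with the small matrix
$$\Phi(z)=\big(Q^T(zI-E)^{-1}Q\big)^{-1}.$$

**The bulk.** Fix a nonreal $z$. By Lemma 3.4, $F=\omega(z)I-\Phi(z)=o(1)$. Let $R=(\omega(z)I-\Theta)^{-1}$. The resolvent identity gives
$$Q^T(zI-\tilde G)^{-1}Q=(\Phi(z)-\Theta)^{-1}=R+RF(I-RF)^{-1}R.$$
The matrix $R$ is diagonal with entries $O(\min(1,1/\theta_i))$, and it appears on *both* sides of the error term. Hence, uniformly in $1\le i\le n$,
$$v_i^T(zI-\tilde G)^{-1}v_i=\frac1{\omega(z)-\theta_i}+o\big(\min(1,\theta_i^{-2})\big).\tag{3.10}$$
This is the relative estimate that we need at all scales.

Define the measures
$$\nu=\sum_j(w_j^TGw_j)\,\delta_{\lambda_j},\qquad\nu_0=\sum_i\theta_i\mu_{\theta_i}.$$
Multiplying (3.10) by $\theta_i$ and summing shows that their Stieltjes transforms differ by $o(T)$. Taking imaginary parts at $z=\mathrm i$ shows that $d\nu/(1+x^2)$ and $d\nu_0/(1+x^2)$ have mass $O(T)$. By partial fractions, the transforms of these two measures also differ by $o(T)$ at each nonreal $z\ne\pm\mathrm i$. The corresponding functions $1/(z-x)$ span a dense subspace of $C_0(\mathbb R)$. Therefore
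$$\int f\,d\nu=\int f\,d\nu_0+o(T)\quad\text{for continuous $f$ with compact support.}\tag{3.11}$$

For $|x|\le2$ we have
$$\max(1,\theta^2)(1-x^2/4)\le1-\theta x+\theta^2\le4\max(1,\theta^2).$$
By (2.5), on $[-2,2]$ the measure $\nu_0$ is thus at least $T\mu/4$ and has density $O(T/\sqrt{4-x^2})$. Outside this interval it has an atom of mass $\theta_i-1/\theta_i$ at $\theta_i+1/\theta_i$ for each $\theta_i>1$. For small $\alpha>0$, the atoms in $[2,2+2\alpha]$ have $\theta_i=1+O(\sqrt\alpha)$. Consequently
$$\nu_0([x-2\alpha,x+2\alpha])=O(\sqrt\alpha\,T)\qquad(|x|\le2).\tag{3.12}$$

**The outliers.** Fix $\alpha>0$ and let $z\ge2+\alpha$ be real. The functions $zx/(z-x)$ and $z^2/(z-x)^2$ of $x$ form a bounded equicontinuous family on $|x|\le2+\alpha/2$. Lemma 3.4 therefore holds uniformly over them. Since $z^2/(z-x)=z+zx/(z-x)$, we obtain, uniformly in $z$,
$$Q^T(zI-E)^{-1}Q=\frac I{\omega(z)}+o(z^{-2}),\qquad Q^T(zI-E)^{-2}Q=\frac I{\omega(z)^2-1}+o(z^{-2}).\tag{3.13}$$
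In particular $\Phi(z)=\omega(z)I+o(1)$.

As $zI-E$ is positive definite, the number of eigenvalues of $\tilde G$ above $z$ equals the number of eigenvalues of $\Theta\Phi(z)^{-1}$ above one. This is the number of positive eigenvalues of $\Theta-\Phi(z)$. We apply Weyl's inequality, and note that the inverse of $\omega$ is the 1-Lipschitz map $\theta\mapsto\theta+1/\theta$ on $(1,\infty)$. Since $\alpha$ is arbitrary, we find, uniformly in $i$,
$$\max(\lambda_i,2)=\begin{cases}\theta_i+1/\theta_i+o(1),&\theta_i>1,\\2+o(1),&\theta_i\le1.\end{cases}\tag{3.14}$$

Let $\lambda_j\ge2+\alpha$ and $y=\Theta Q^Tw_j$. Then $w_j=(\lambda_jI-E)^{-1}Qy$, so (3.13) gives
$$1=\|w_j\|^2=\frac{(1+o(1))\|y\|^2}{\omega(\lambda_j)^2-1},\qquad w_j^TQ\Theta Q^Tw_j=y^TQ^Tw_j=\frac{(1+o(1))\|y\|^2}{\omega(\lambda_j)}.$$
We eliminate $\|y\|$ and use (3.14) and $G=Q\Theta Q^T+o(1)$. This yields
$$w_j^TGw_j=(1+o(1))(\theta_j-1/\theta_j)\quad\text{uniformly for }\lambda_j\ge2+\alpha.\tag{3.15}$$

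**Assembling the two parts.** Fix $c\in(0,1)$ and let $k\le(1-c)n$ be any sequence of ranks. Define $x_k$ by $\mu([x_k,2])=k/n$, and pass to a subsequence along which $x_k\to x$. By the convergence of the eigenvalue distribution, eventually $\lambda_k\ge x-\alpha$, and also $\lambda_{k+1}\le x+\alpha$ if $x<2$. Therefore
$$\mathcal E_k=\nu((-\infty,x-\alpha))+O\big(\nu([x-\alpha,x+\alpha])\big)+\sum_{j>k,\ \lambda_j>2+\alpha}w_j^TGw_j.$$

The measure $\nu$ has no mass below $-3$. By (3.11) and (3.12), the first two terms thus add up to $\nu_0([-2,x_k])+O(\sqrt\alpha\,T)$. To the last term we apply (3.15). By (3.14) and (3.12), the indices with $\lambda_j\le2+\alpha$ contribute only $O(\sqrt\alpha\,T)$ to $\sum_{j>k}(\theta_j-1/\theta_j)_+$. Finally, $\nu_0([-2,x_k])\ge cT/4$. Letting $\alpha\to0$ after $n\to\infty$, we conclude that
$$\mathcal E_k=(1+o(1))\Big(\sum_{j>k}(\theta_j-1/\theta_j)_++\nu_0([-2,x_k])\Big).\tag{3.16}$$
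The sequence of ranks was arbitrary, so (3.16) is uniform in $k$.

If $k=o(n)$, then $x_k\to2$, and $\nu_0([-2,x_k])=(1+o(1))T$ by (2.5) and (3.12). The identity $(\theta-1/\theta)_++\min(\theta,1/\theta)=\theta$ then turns (3.16) into (1.2).

### 3.5. Summary and discussion

We return to the original scaling and collect the results.

**Theorem 3.5.** *Let $A=U\Sigma V^T$ with $U$ uniformly distributed. Let Algorithm 1.1 form the Gram matrix by (2.1) with round to nearest. Assume (A1)–(A4), define $\eta$ by (2.2), and put $\theta_i=\sigma_i^2/\eta$. The following hold in probability as $n\to\infty$.*

(i) *We have $\|\Delta G\|_2=(2+o(1))\eta$ and $\lambda_n=-(2+o(1))\eta$. The empirical eigenvalue distributions of $\Delta G/\eta$ and $\Lambda/\eta$ tend to the semicircle law $\mu$.*

(ii) *Uniformly in $i$, $\max(\lambda_i,2\eta)$ equals $\sigma_i^2+\eta^2/\sigma_i^2+o(\eta)$ if $\sigma_i^2>\eta$, and $2\eta+o(\eta)$ otherwise.*

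(iii) *Fix $c\in(0,1)$ and define $x_k$ by $\mu([x_k,2])=k/n$. Uniformly in $1\le k\le(1-c)n$,*
$$\|A-A\bar W\bar W^T\|^2=(1+o(1))\bigg(\sum_{i>k}\Big(\sigma_i^2-\frac{\eta^2}{\sigma_i^2}\Big)_++\sum_{i=1}^n\sigma_i^2\int_{-2}^{x_k}\frac{d\mu(x)}{1-\theta_ix+\theta_i^2}\bigg).\tag{3.17}$$
*In particular, if $k=o(n)$,*
$$\|A-A\bar W\bar W^T\|^2=(1+o(1))\bigg(\sum_{i>k}\sigma_i^2+\sum_{i\le k}\min\Big(\sigma_i,\frac\eta{\sigma_i}\Big)^2\bigg).\tag{3.18}$$
*Zero singular values contribute zero to these sums.*

The theorem identifies the two branches of the minimum in (1.1) as two phases. A singular value above $\sqrt\eta$ produces an eigenvalue outside the semicircle and, if retained, costs $\eta/\sigma_i$. A singular value below $\sqrt\eta$ produces no such eigenvalue. At any rank $o(n)$ it then costs $\sigma_i$, as much as if it had been discarded on purpose.

Since (3.18) is an equality, it is also a lower bound. For all but a vanishing fraction of the matrices with the given Gram matrix, the loss of accuracy near $\sqrt\eta$ really occurs. The factor $1+o(1)$ multiplies the whole sum, so the formula determines the rounding term separately only when that term is not negligible next to the truncation term. The uniformity in $k$ allows the rank to be chosen from the computed eigenvalues, as in step 3.

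The same formulas hold with the stored matrix $\mathrm{fl}(A)$ in place of $A$ on the left. Indeed, this changes the error by at most $u\|A\|$. On the other hand, the squared error is at least of order $\eta^2/\sigma_1^2$, hence at least of order $u^2mn^{-3/2}\|A\|^2$ by (2.3).

## 4. Matrices with random right singular vectors

Assumption (A3) holds, for example, if $G$ is circulant and $r=O(\log n)$. In that case the rows of $G$ are permutations of each other and $|g_{ij}|\le g_{ii}=\bar g\sqrt r$. We now treat the usual construction of test matrices, in which $V$ is random as well.

**Theorem 4.1.** *Let $V$ be a uniformly distributed orthogonal matrix, independent of $U$. Assume (A4), $m\ge n^2$, $m^2u\log^3(1/u)\le1/2$, and*
$$\log n=o\Big(\sum_i\sigma_i^4/\sigma_1^4\Big),\qquad\sigma_{K+1}^2=o\big(u\sqrt{m/n}\,\|G\|\big)$$
*for some $K=o(n/\log^2n)$. Then the conclusions of Theorem 3.5 hold and, with probability tending to one,*
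$$0.244<\frac{\eta}{u\sqrt{m/n}\,\|G\|}<0.246.\tag{4.1}$$

*Proof.* Assumption (A2) follows from (2.3). We have $r\ge\sum_i\sigma_i^4/\sigma_1^4$, so $\log n=o(r)$, and $r=O(K)$ by (2.4).

Each row of $V$ is a normalized Gaussian vector. Bernstein's inequality gives, uniformly in $i$,
$$g_{ii}=(1+o(1))\bar g\sqrt r,\qquad(G^2)_{ii}=(1+o(1))n\bar g^2.$$
The off-diagonal part of row $i$ of $G$ is rotationally invariant, and its squared norm is $(1+o(1))n\bar g^2$. It can therefore be written as a scalar $(1+o(1))\bar g$ times a standard Gaussian vector $\gamma\in\mathbb R^{n-1}$. This proves the first two conditions of (A3). It also shows that $\max_{i\ne j}|g_{ij}|=o(\min_ig_{ii})$, so $\kappa_4=1+o(1)$ and (A1) holds.

The function $\Psi$ is even, nondecreasing on $[0,\infty)$, and of order $mu^2x^2$. Fix $\alpha\in(0,1/2)$. By Bernstein's inequality, all the $\eta_i^2$ lie between the two quantities $(1+o(1))\,n\,\mathbb E\Psi((1\pm\alpha)\bar g\gamma_1)$.

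To evaluate these, expand $\mathrm{ulp}(x)^2/x^2$ in a Fourier series in $\log_2|x|$. With $\tau_l=2\pi l/\log2$,
$$\mathrm{ulp}(x)^2=\frac{3u^2x^2}{\log2}\sum_{l\in\mathbb Z}\frac{|x|^{\mathrm i\tau_l}}{2+\mathrm i\tau_l}$$
almost everywhere, and the symmetric partial sums of the series are bounded. By monotonicity, $\Psi(x)=\frac m{12}\int_0^1\mathrm{ulp}(sx)^2ds+O(u^2x^2)$. Hence, for $a>0$,
$$\mathbb E\Psi(a\gamma_1)=\frac{mu^2a^2}{24\log2}\bigg(1+\sum_{l\ne0}\frac{6\,a^{\mathrm i\tau_l}\,\mathbb E|\gamma_1|^{2+\mathrm i\tau_l}}{(2+\mathrm i\tau_l)(3+\mathrm i\tau_l)}+O(1/m)\bigg).$$
The reflection formula for the gamma function gives
$$\big|\mathbb E|\gamma_1|^{2+\mathrm i\tau}\big|^2=\frac{1+\tau^2}{\cosh(\pi\tau/2)}.$$
The terms $l=\pm1$ each have modulus below $7.1\times10^{-4}$, and the others add up to less than $10^{-5}$. The series is thus a continuous periodic function of $\log a$ of modulus below $0.0015$.

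Letting $\alpha\to0$ proves the last condition of (A3). It also proves (4.1), since $(24\log2)^{-1/2}=0.2451\ldots$ Theorem 3.5 now applies conditionally on $V$. ∎

As an example, take $k/2$ singular values equal to $1$, another $k/2$ equal to $1/\kappa\le1$, and the rest zero, with $\log n\ll k\ll n/\log^2n$. In the setting of Theorem 4.1,
$$\|A-A\bar W\bar W^T\|^2=(1+o(1))\,\frac k2\big(\eta^2+\min(\kappa\eta,1/\kappa)^2\big).$$
The error grows linearly in $\kappa$, peaks at $\kappa=\eta^{-1/2}$, decays like $1/\kappa$, and levels off near $\kappa=1/\eta$. This is the shape reported in [13, Fig. 6.1], although the dimensions used there ($m=100$, $n=50$) lie outside (A1).

## 5. What the computed eigenvalues reveal

By Theorem 3.5, about half of the computed eigenvalues are negative, and the most negative one measures $\eta$. As in eigenvalue shrinkage for spiked covariance models [7], we can then invert the relation between $\lambda_i$ and $\sigma_i$. The rounding term can thus be evaluated in $O(k)$ operations, without knowing $u$ or $m$.

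**Corollary 5.1.** *Under the assumptions of Theorem 3.5, fix $c\in(0,1)$. Uniformly over all $k$ with $\lambda_k\ge(1+c)|\lambda_n|$,*
$$\|A-A\bar W\bar W^T\|^2=(1+o(1))\bigg(\sum_{i>k}\sigma_i^2+\frac12\sum_{i\le k}\frac{\lambda_n^2}{\lambda_i+\sqrt{\lambda_i^2-\lambda_n^2}}\bigg).$$

*Proof.* By (i) and (ii), with probability tending to one, every such $k$ has $\sigma_k^2>\eta$ and hence $k\le K$. They also give $\lambda_n^2=(4+o(1))\eta^2$ and
$$\lambda_i+\sqrt{\lambda_i^2-\lambda_n^2}=(2+o(1))\sigma_i^2$$
uniformly in $i\le k$. Substitute these in (3.18). ∎

The semicircle also affects step 3 of the algorithm, which counts its eigenvalues as part of the tail. This produces a second threshold.

**Corollary 5.2.** *Under the assumptions of Theorem 3.5, let $\varepsilon_*=n^{1/4}\sqrt\eta/\|A\|$ and suppose $\varepsilon/\varepsilon_*\to\rho\in(0,\infty)$. Let $k$ be the rank chosen in step 3.*

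- *If $\rho\ge1$, then $k/n\to0$ in probability.*
- *If $\rho<1$, then $k/n\to\mu([x,2])>0$ in probability, where $\int_{-2}^xy^2d\mu(y)=\rho^4$.*

*In exact arithmetic, the rank is eventually at most $K=o(n)$ in both cases.*

*Proof.* Fix $\alpha\in(0,1)$ and let $j=\lfloor\alpha n\rfloor$. By Theorem 3.5(i),
$$\sum_{i>j}\lambda_i^2=n\eta^2\Big(\int_{-2}^{x_j}y^2d\mu(y)+o(1)\Big).$$
The limit of the integral decreases continuously and strictly from $1$ to $0$ as $\alpha$ goes from $0$ to $1$. Step 3 compares the sum with $\varepsilon^4\|A\|^4=(\rho^4+o(1))n\eta^2$, which gives both cases. In exact arithmetic, $\sum_{i>K}\sigma_i^4=o(n\eta^2)$ by (A2). ∎

For the matrices of Theorem 4.1, $\varepsilon_*\approx0.495\,(m/r)^{1/4}\sqrt u$. The usual condition $\varepsilon\gg\sqrt u$ therefore does not protect the rank of these matrices: the tolerance must also absorb the factor $(m/r)^{1/4}$.

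A remedy is to discard every eigenvalue below $(1+c)|\lambda_n|$, for a small fixed $c>0$. Keeping exactly the remaining ones gives $k\le K$ and $\sigma_{k+1}^2\le(1+O(\sqrt c))\eta$, by (ii). By (3.18), the error is then asymptotically within a factor $1+O(\sqrt c)$ of the smallest that the algorithm attains at any rank $o(n)$.

## 6. Conclusion

For tall matrices with random left singular vectors, and under (A1)–(A4), we have determined the error of the Gram LRA up to a factor $1+o(1)$. Round to nearest perturbs the Gram matrix by a matrix with a semicircular spectrum of explicit radius $2\eta$. The minimum in Mary's bound then becomes an exact law, and its corner is the BBP transition at $\sigma=\sqrt\eta$. The same analysis makes the rounding term computable and predicts when rank selection breaks down.

These results are asymptotic. We have not proved a rate of convergence, and we report no numerical experiments. Blocked or pairwise summation, columns of very different importance, and numerical ranks proportional to $n$ are not covered.
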